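\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Asymptotic Risk of Learning\\ Diffuse Products of Householder Reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the factorization $Y=VX$, where $V$ is an $n\times n$ product of $m=o(n)$ Householder reflections and the $n\times p$ matrix $X$ has independent entries with a known smooth, subgaussian, non-Gaussian density. Binary coefficients observed in Gaussian noise are an example. We assume that $p/n\to\alpha$, and that the entries are centered or $m\to\infty$. First, for every $\varepsilon>0$ we give an initialization-free polynomial-time algorithm whose mean squared Frobenius error is asymptotically at most $\sum_k|1-\omega_k|^2(1-q(\omega_k)^2)+\varepsilon m$ for every diffuse $V$, meaning $\sum_i(1-V_{ii})^2=o(m)$. The eigenvalues $\omega_k$ of $V$ are arbitrary and unknown, and $q$ is given in closed form by $\alpha$ and the Fisher information $J$ of the density. Next, we show that when $V$ has uniformly random orientation, no estimator improves on this sum, even if it is told the eigenvalues. In particular, a product of independent random reflections can be estimated nontrivially if and only if $\alpha>1/(8(J-1)(2J-1))$.
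\end{abstract}

\section{Introduction}

In orthogonal dictionary learning one observes $Y=VX\in\mathbb{R}^{n\times p}$ and seeks the orthogonal matrix $V$, knowing only general properties of the coefficients $X$. Every orthogonal matrix is a product of Householder reflections $I-2uu^T$, and a product of $m\ll n$ reflections is cheap to store and to apply. The goal of this work is to determine how accurately such a product can be learned, and whether an efficient algorithm reaches that accuracy.

For unstructured dictionaries, recovery guarantees have been obtained by $\ell_1$ minimization \cite{spielman} and $\ell_4$ maximization \cite{zhai}, among other methods. With independent coefficients the problem is a case of independent component analysis. There, Auddy and Yuan \cite{auddy} showed that order $n$ samples suffice statistically, whereas low-degree polynomial algorithms need about $n^2$. Rusu et al.\ \cite{rusu} introduced dictionaries made of a few reflections and fitted them by alternating minimization. Dash and Siripuram \cite{ds1} began the study of recovery guarantees for this model. They treated one reflection with binary coefficients, and gave a non-iterative estimator with an $\ell_\infty$ guarantee. In \cite{ds2} they allowed more general coefficients, proposed a heuristic for several reflections, and asked about sample size, robustness to noise and running time. The decomposition of a known matrix into reflections is studied in \cite{ds3}.

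Our methods are closer to those used for spiked random matrices \cite{bbp}. For additive spikes, applying the score function of the noise to each entry improves principal component analysis (PCA) by an amount set by the Fisher information \cite{lkz,pwbm}. The closest earlier work is by Jung, Chung and Lee \cite{jcl}. They consider $Y=(I+U\Lambda U^T)^{1/2}X$ with a fixed number of positive spikes, find the best entrywise transformation to apply before PCA, and compute the resulting threshold and overlap. Optimal spectral thresholds are also known for phase retrieval \cite{mm} and for two-view models \cite{dhl}. Additive spikes of sublinear rank are treated in \cite{hk,pbm}.

Three observations motivate the present work.
\begin{enumerate}
\item The guarantees in \cite{ds1,ds2} concern one reflection and rely on the mean of the coefficients. The mean reveals only the vector $V\one$, which does not determine a longer product.
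\item When all $V_{ii}$ are close to $1$, the identity matrix is already close to $V$ entrywise. The informative error is then the Frobenius error.
\item The covariance of a column of $Y$ is a multiple of the identity for every $V$, so there is no spike for PCA to find. Moreover, $V$ is in general not symmetric, and its eigenvalues may be spread over the unit circle.
\end{enumerate}

We determine the optimal Frobenius error for products of $m=o(n)$ reflections with arbitrary spectrum, when $p$ is proportional to $n$ and the coefficients satisfy the assumptions of Section~\ref{sec:coef}. Each eigenvalue of $V$ contributes separately, and each has its own sharp sample threshold. One polynomial-time algorithm attains the formula for all diffuse $V$, up to any prescribed accuracy and without knowing the spectrum. No estimator does better when the orientation of $V$ is uniformly random. The gap between statistical and computational sample size therefore disappears for these dictionaries, down to the leading constant. The result also complements \cite[Theorem 2]{ds1}, which rules out recovery for unrestricted real coefficients: independence can take the place of the binary constraint.

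The algorithm scans a family of Hermitian matrices $M(\omega)$ indexed by the unit circle. The outlying eigenvectors of $M(\omega)$ are optimal for the eigenvalues of $V$ near $\omega$, but other eigenvalues of $V$ produce outliers too. The key fact is that \emph{the compression of $V$ to the outlier space can be computed from the data}, and this lets us sort the outliers. The lower bound comes from one integration by parts and needs no free energy computation.

Several tools are borrowed. The idea that overlaps with the truth can be observable goes back to covariance shrinkage \cite{lp}. Our limiting operators follow the description of finite-rank perturbations in \cite{chs}, and our Fock space computation is in the style of \cite{lehner}. The integration by parts is the one behind the van Trees inequality \cite{gl}.

\section{Problem Formulation}

All limits are taken as $n\to\infty$, with
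\[
p/n\to\alpha\in(0,\infty),\qquad 1\le m=o(n).
\]
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\TT$ for the unit circle.

\subsection{The Dictionary}

Let $\mathcal{H}_m$ be the set of orthogonal $n\times n$ matrices $V$ with $\operatorname{rank}(V-I)\le m$. These are the products of at most $m$ reflections. We list the eigenvalues of $V$ other than $1$, padded with ones, as $\omega_1,\dots,\omega_m\in\TT$. A sequence $V\in\mathcal{H}_m$ is \emph{diffuse} if
\begin{equation}\label{eq:diffuse}
\sum_{i=1}^n(1-V_{ii})^2=o(m).
\end{equation}
Since $\sum_i(1-V_{ii})\le 2m$, this holds whenever $\min_iV_{ii}\to1$. For one reflection it says that $\|u\|_\infty\to0$. Some such condition is necessary, because the reflection that swaps two coordinates does not change the law of $Y$.

\subsection{The Coefficients}\label{sec:coef}

We observe $Y=VX$ with $X_{ij}=\mu+Z_{ij}$. The $Z_{ij}$ are i.i.d., independent of $V$, with a known density $\rho>0$. Throughout the paper we assume the following.
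\begin{enumerate}
\item[(A1)] $\rho$ is subgaussian, with mean $0$ and variance $1$, and is not the Gaussian density.
\item[(A2)] The score $\psi=-\rho'/\rho$ has bounded first and second derivatives.
\item[(A3)] Either $\mu=0$, or $\mu\neq0$ is fixed and $m\to\infty$.
\end{enumerate}
For $z\sim\rho$, the Fisher information is $J=\E\psi(z)^2=\E\psi'(z)$, and $J>1$ by (A1). Put
\[
\kappa=\sqrt{J-1},\qquad w(y)=\frac{\psi(y)-y}{\kappa}.
\]
Integration by parts gives
\begin{equation}\label{eq:w}
\E w(z)=0,\qquad \E\, zw(z)=0,\qquad \E w(z)^2=1,\qquad \E w'(z)=\kappa .
\end{equation}

Noisy observations are included. If $N$ has i.i.d.\ centered Gaussian entries, then $VX+N$ has the same law as $V(X+N)$. After rescaling, (A1) and (A2) hold for any bounded nonconstant coefficient law plus Gaussian noise, since $\psi'$ and $\psi''$ are then affine in conditional cumulants of a bounded variable. This covers the Bernoulli coefficients of \cite{ds1} and the Bernoulli--uniform coefficients of \cite{ds2}, observed in noise.

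\section{Main Results}

For $\omega\in\TT$ let $A=A(\omega)=(J-1)|1-\omega|^2$. Define $q(1)=0$ and otherwise
\begin{equation}\label{eq:q}
q(\omega)=\left(1-\frac{2}{(2\alpha-1)A+\sqrt{(4\alpha^2+1)A^2+4A}}\right)_+ .
\end{equation}
The function $q$ is continuous, and
\begin{equation}\label{eq:threshold}
q(\omega)>0\iff \alpha A(A+2)>1 .
\end{equation}
The optimal error turns out to be
\[
\mathcal{R}(V)=\sum_{k=1}^m|1-\omega_k|^2\big(1-q(\omega_k)^2\big).
\]
For comparison, the trivial estimate $I$ has squared error $\sum_k|1-\omega_k|^2$.

\subsection{Matrix Recovery for Diffuse Dictionaries}

\begin{theorem}\label{thm:upper}
(\emph{Achievability}) Assume (A1)--(A3). For every $\varepsilon>0$ there are $\delta,\eta>0$, depending only on $\varepsilon$, $\alpha$ and $J$, with the following property. For every diffuse sequence $V\in\mathcal{H}_m$, the output $\hat V$ of Algorithm~\ref{alg:main} satisfies
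\[
\E\|\hat V-V\|_F^2\le\mathcal{R}(V)+\varepsilon m+o(m).
\]
The algorithm is not given the eigenvalues of $V$. Its cost is that of a bounded number of singular value and eigenvalue decompositions, that is, $O(n^3)$.
\end{theorem}

\subsection{Fundamental Limits for Randomly Oriented Dictionaries}

\begin{theorem}\label{thm:lower}
(\emph{Converse}) Assume (A1)--(A3). Let $V_0\in\mathcal{H}_m$ be any sequence, and let $V=QV_0Q^T$ with $Q$ a uniformly random orthogonal matrix. Every estimator $\hat V$, even one that knows $V_0$, satisfies
\[
\E\|\hat V-V\|_F^2\ge\mathcal{R}(V_0)-o(m).
\]
Moreover, \eqref{eq:diffuse} holds in probability and the bound of Theorem~\ref{thm:upper} holds for this random $V$. Hence the minimum mean squared error is $\mathcal{R}(V_0)+o(m)$.
\end{theorem}

Put
\[
\alpha_c=\frac{1}{8(J-1)(2J-1)} .
\]

\begin{corollary}\label{cor:all}
(\emph{All spectra}) If $\alpha\le\alpha_c$, then in the setting of Theorem~\ref{thm:lower} no estimator improves on the identity by more than $o(m)$. For every $\alpha$ and every $V\in\mathcal{H}_m$,
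\[
\mathcal{R}(V)\le\Big(1+\frac1{4\alpha}\Big)\frac{m}{\alpha(J-1)} .
\]
\end{corollary}

\begin{corollary}\label{cor:random}
(\emph{Independent reflections}) Assume (A1)--(A3). Let $V=H_1\cdots H_m$, where $H_k=I-2u_ku_k^T$ and the $u_k$ are independent uniform unit vectors. Then
\[
\frac1{4m}\inf_{\hat V}\E\|\hat V-V\|_F^2\to1-q(-1)^2,
\]
and Algorithm~\ref{alg:main} attains this limit up to any prescribed $\varepsilon$. The limit is less than $1$ if and only if $\alpha>\alpha_c$.
\end{corollary}

The threshold does not depend on the number of reflections. With $m\to\infty$, Corollary~\ref{cor:random} covers the noisy model with Gaussian reflection vectors that is simulated in \cite{ds2}.

We do not treat $m$ proportional to $n$. Nor do we treat bounded $m$ with $\mu\ne0$, where the mean carries additional information, as \cite{ds1} shows. The estimate $\hat V$ is not constrained to be orthogonal.

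\section{Algorithms}

The first algorithm turns the data into two matrices. Its last step is only a safeguard that keeps all later quantities bounded.

\begin{algorithm}[!ht]
\caption{Score transform}\label{alg:pre}
\textbf{Input:} $Y$\qquad\textbf{Output:} $R_1,R_2$
\begin{algorithmic}[1]
\State If $\mu\ne0$, subtract from each row of $Y$ its average
\State Set $R_1=Y/\sqrt n$ and $R_2=w(Y)/\sqrt n$, with $w$ applied entrywise
\State Lower every singular value of $R_1$ and $R_2$ that exceeds $(1+2\kappa)(2+\sqrt\alpha)$ to that level
\end{algorithmic}
\end{algorithm}

Let $S_{ij}=R_iR_j^T$. For $\omega\in\TT$ put $\lambda=\kappa(1-\omega)$, so that $|\lambda|^2=A$, and define
\begin{equation}\label{eq:M}
D=\begin{pmatrix}-A&\bar\lambda\\ \lambda&0\end{pmatrix},\qquad M(\omega)=\sum_{i,j=1}^2D_{ij}S_{ij}.
\end{equation}
Informally, $u^*M(\omega)u$ measures the log-likelihood gained by giving $V$ the eigenvector $u$ with eigenvalue $\omega$.

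For $\omega\ne1$, the matrix $D$ has one negative eigenvalue and one eigenvalue $d_+\in(0,1)$. For $0<g<1/d_+$ set
\[
C(g)=gD(I-gD)^{-1},\qquad \zeta(g)=\frac{1+\alpha\tr C(g)}{g}.
\]
Then $\zeta'(g)=-(1-\alpha\tr C(g)^2)/g^2$, and $\tr C(g)^2$ increases from $0$ to $\infty$. So $\zeta$ decreases to its minimum $e(\omega)=\zeta(g_0)$ and then increases. Let $G:(e(\omega),\infty)\to(0,g_0)$ be the inverse of the decreasing branch. Outliers of $M(\omega)$ are selected by the ramp
\[
h(x)=\min\big\{1,\ (x-e(\omega)-\delta)_+/\delta\big\},
\]
and $Gh$ is understood to be zero where $h$ is.

We parametrize $\TT\setminus\{1\}$ by $s\in\mathbb{R}$ through
\[
1-\omega=\frac{2(1-is)}{1+s^2},
\]
so that $s=\cot(\varphi/2)$ when $\omega=e^{i\varphi}$. Let $s_*=1+2\kappa(\sqrt{1+1/\alpha}-1)^{-1/2}$. By \eqref{eq:threshold}, $q=0$ whenever $|s|\ge s_*-1$. For a Hermitian matrix $F$, the matrix $F_+$ is obtained by setting its negative eigenvalues to zero.

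\begin{algorithm}[!ht]
\caption{Finding $V$ for $Y=VX$}\label{alg:main}
\textbf{Input:} $Y$, $m$, and parameters $\delta,\eta\in(0,1)$\qquad\textbf{Output:} $\hat V$
\begin{algorithmic}[1]
\State Compute $R_1,R_2$ by Algorithm~\ref{alg:pre}
\For{each $s\in\eta\mathbb{Z}$ with $|s|\le s_*$, and the corresponding $\omega$}
\State Compute the top $m$ eigenpairs $(x_j,v_j)$ of $M(\omega)$
\State Set $N=\sum_jh(x_j)v_jv_j^*$ and $N'=\sum_jG(x_j)h(x_j)v_jv_j^*$
\State Set $L_1=R_1^T(N+AN')-\bar\lambda R_2^TN'$ and $L_2=R_2^TN-\lambda R_1^TN'$
\State Set $E=L_1^*L_2/(\alpha\kappa)$, \ $E_1=(E+E^*)/2$ and $E_2=i(E-E^*)/2$
\State Set $T_s=\eta^{-1}\big[(E_2-(s-\eta)E_1)_+-2(E_2-sE_1)_++(E_2-(s+\eta)E_1)_+\big]$
\EndFor
\State Set $\hat V=I-\operatorname{Re}\sum_s(1-is)T_s$, with the real part taken entrywise
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Remark} The matrix $E$ approximates $N(I-V)N$, although it is computed without $V$. The phase of an eigenvalue of $E$ therefore shows which eigenvalue of $V$ caused the corresponding outlier. Step 7 keeps the outliers whose cause lies within one grid step of $\omega$.

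\smallskip
\noindent\textbf{Remark} The proof of Theorem~\ref{thm:upper} uses only (A3), the moment and tail conditions in (A1), the identities \eqref{eq:w} with $\kappa>0$, and the boundedness of $w'$ and $w''$. So the theorem holds for any nonlinearity with these properties, with $(\E w'(z))^2$ in place of $J-1$. Theorem~\ref{thm:lower} shows that the score is the best choice.

\section{Numerical Illustration}

The table evaluates \eqref{eq:q} for $J=2$. These are values of the formula and not simulation results. As $\alpha$ grows, the learnable arc of eigenvalues opens at $\omega=-1$ and spreads towards $\omega=1$.

\begin{center}
\begin{tabular}{c|c|ccc}
Rotation angle & Threshold for $\alpha$ & $q$ at $\alpha=1/4$ & $q$ at $\alpha=1/2$ & $q$ at $\alpha=1$\\ \hline
$\pi$ & $1/24$ & $0.500$ & $0.711$ & $0.855$\\
$\pi/2$ & $1/8$ & $0.232$ & $0.500$ & $0.726$\\
$\pi/3$ & $1/3$ & $0$ & $0.184$ & $0.500$
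\end{tabular}
\end{center}

\appendix
\section{Appendix}

Write $\Delta=V-I$. Let $P$ be the orthogonal projector onto a real $m$-dimensional subspace containing the range of $\Delta$, and let $P^\perp=I-P$. Since $\Delta$ is normal, $\Delta=P\Delta P$. Let $U\in\mathbb{C}^{n\times m}$ have orthonormal columns with $UU^*=P$ and $VU=U\diag(\omega_k)$. Inner products are antilinear in the first argument. The letter $c$ denotes a positive constant that does not depend on $n$ and may change from line to line.

\subsection{Linearization}

Call a sequence of random matrices \emph{bounded} if its operator norm is below some constant with probability tending to one. Call it \emph{negligible} if, for every $\epsilon>0$, it has $o_P(m)$ singular values above $\epsilon$. Equivalently, for every $\epsilon$ it is the sum of a matrix of norm at most $\epsilon$ and a matrix of rank $o_P(m)$. We use the following facts freely.
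\begin{itemize}
\item Sums of negligible matrices are negligible, and so are their products with bounded matrices.
\item If $F,F'$ are bounded and Hermitian and $F-F'$ is negligible, then $f(F)-f(F')$ is negligible for continuous $f$. This follows by uniform polynomial approximation.
\item A matrix is negligible if the sum of the squares, or of the fourth powers, of its singular values is $o_P(m)$.
\item A bounded negligible matrix $F$ of rank $O(m)$ has $\|F\|_F^2=o_P(m)$ and $\|F\|_*=o_P(m)$.
\end{itemize}

Define
\begin{equation}\label{eq:ideal}
R_1^\circ=\frac{Z}{\sqrt n},\qquad R_2^\circ=\frac{w(Z)}{\sqrt n},\qquad \tilde R_1=VR_1^\circ,\qquad \tilde R_2=R_2^\circ+\kappa\Delta R_1^\circ .
\end{equation}
A matrix built from $R_1,R_2$ receives a circle or a tilde when it is built from these pairs instead. Each $R_i^\circ$ has i.i.d.\ centered subgaussian entries of variance $1/n$. So all moments of $\|R_i^\circ\|$ are bounded, and $\|R_i^\circ\|\to1+\sqrt\alpha$ in probability \cite{ybk}. With $K=\kappa^2S_{11}-\kappa S_{21}$, direct substitution gives
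\begin{equation}\label{eq:K}
M(\omega)=(\omega-1)K+(\bar\omega-1)K^T,\qquad \tilde K=K^\circ V^T,\qquad K^\circ=\frac1n(JZ-\psi(Z))Z^T .
\end{equation}

The next lemma is a growing-rank version of an expansion used in \cite{jcl}.

\begin{lemma}\label{lem:lin}
If $V$ is diffuse, then $R_1-\tilde R_1$ and $R_2-\tilde R_2$ are negligible.
\end{lemma}

\begin{proof}
Suppose first that $\mu=0$, and ignore step 3 of Algorithm~\ref{alg:pre}. Then $R_1=\tilde R_1$. Row $i$ and column $i$ of $\Delta$ both have squared norm $\sigma_i^2=2(1-V_{ii})$, and $\sum_i\sigma_i^4=o(m)$. With $\Phi=\Delta Z$ and $\odot$ the entrywise product,
\[
w(Z+\Phi)=w(Z)+\kappa\Phi+(w'(Z)-\kappa)\odot\Phi+\Phi',\qquad|\Phi'_{ij}|\le c\,\Phi_{ij}^2 .
\]
Since $\E\Phi_{ij}^4\le c\sigma_i^4$, we have $\E\|\Phi'\|_F^2=o(nm)$. So $\Phi'/\sqrt n$ is negligible.

The columns of $(w'(Z)-\kappa)\odot\Phi$ are independent copies of the vector $y$ with $y_i=\xi_i(\Delta z)_i$. Here $z$ is a column of $Z$, and $\xi_i=w'(z_i)-\kappa$ is bounded and centered. With $\beta=\E\xi_1z_1$,
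\[
\E y_i=\beta\Delta_{ii},\qquad \E y_i^4\le c\sigma_i^4,\qquad \operatorname{Cov}(y_i,y_k)=\beta^2\Delta_{ik}\Delta_{ki}\quad(i\ne k).
\]
As $|\Delta_{ii}|=\sigma_i^2/2$, the mean of the matrix has squared Frobenius norm $o(nm)$. As $\Delta_{ki}^2\le\sigma_i^2$, we have $\|\operatorname{Cov}(y)\|_F^2\le c\sum_i\sigma_i^4$. So the centered matrix $\Upsilon$ satisfies
\[
\E\tr(\Upsilon^T\Upsilon)^2=p\,\E\|y-\E y\|^4+p(p-1)\|\operatorname{Cov}(y)\|_F^2\le c(pn+p^2)\sum_i\sigma_i^4=o(n^2m).
\]
Both parts are therefore negligible after division by $\sqrt n$.

If $\mu\ne0$, the row-centered data equal $VZ-V\bar z\one^T$, where $\bar z$ is the average column of $Z$. We have $\|\bar z\one^T\|_F^2=O_P(n)$, and $w$ is Lipschitz. So $R_1$ and $R_2$ differ from their versions for $\mu=0$ by $O_P(1)$ in Frobenius norm. This is negligible because $m\to\infty$.

Finally, $\|\tilde R_i\|\le(1+2\kappa)(1+\sqrt\alpha)+o_P(1)$. Hence step 3 changes only $o_P(m)$ singular values.
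\end{proof}

\subsection{The Limiting Operators}

Consider the Hilbert space with an orthonormal basis indexed by all finite words in the letters $1,2$. Let $\Omega$ be the empty word and $\sP=\Omega\Omega^*$. Let $\mathcal{F}_0$ and $\mathcal{F}_1$ be the closed spans of the words of even and of odd length. Let $\ell_i$ be the isometry that prefixes the letter $i$. Put
\[
a_i=\ell_i|_{\mathcal{F}_1},\qquad b_i^\circ=\sqrt\alpha\,\ell_i|_{\mathcal{F}_0},\qquad r_i^\circ=a_i+(b_i^\circ)^*:\mathcal{F}_1\to\mathcal{F}_0 .
\]
For $\omega'\in\TT$ we imitate \eqref{eq:ideal} on $\mathcal{F}_0$:
\[
\sV=I+(\omega'-1)\sP,\qquad r_1=\sV r_1^\circ,\qquad r_2=r_2^\circ+\kappa(\sV-I)r_1^\circ .
\]

An \emph{expression} is built from the symbols $S_{ij}$ and $f(V)$, with $f$ a bounded function on $\TT$. The permitted operations are linear combinations, products, adjoints, and continuous functions of self-adjoint expressions. An expression $F$ does not depend on $n$. We write $\pi_{\omega'}(F)$ for the operator on $\mathcal{F}_0$ obtained by substituting $r_ir_j^*$ for $S_{ij}$ and $\sV$ for $V$. If $f(1)=0$, then $\pi_{\omega'}(f(V))=f(\omega')\sP$.

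We need one algebraic identity. If $I-gD$ is positive definite and $C=C(g)$, then for any operators $\ba,\bb$ of matching sizes,
\begin{equation}\label{eq:square}
g(\ba+\bb^*)D(\ba^*+\bb)=\ba\ba^*+\bb^*C\bb-(\ba^*-C\bb)^*(I-gD)(\ba^*-C\bb).
\end{equation}
It follows by expanding and using $(I-gD)C=gD$.

\begin{lemma}\label{lem:fock}
Let $\omega\ne1$, $\omega'\in\TT$ and $\sM=\pi_{\omega'}(M(\omega))$.
\begin{enumerate}
\item The spectrum of $\sM$ above $e(\omega)$ is empty or consists of one simple eigenvalue $x$. In the second case, with $g=G(x)$, the unit eigenvector $v$ satisfies $\langle\Omega,v\rangle\ne0$ and
\begin{equation}\label{eq:observable}
\big\langle(1+gA)r_1^*v-g\bar\lambda r_2^*v,\ \ r_2^*v-g\lambda r_1^*v\big\rangle=\alpha\kappa(1-\omega')|\langle\Omega,v\rangle|^2 .
\end{equation}
\item Let $\omega'=\omega$ and $x_\omega=1+\alpha A$. The spectral measure of $\sM$ at $\Omega$ has mass $q(\omega)$ at $x_\omega$. If $q(\omega)>0$, then $x_\omega>e(\omega)$. If $q(\omega)=0$, then $\sM$ has no spectrum above $e(\omega)$.
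\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda'=\kappa(1-\omega')$. Since $a_i^*\Omega=0$, we have $r_i^*=a_i^*+b_i$, where $b_1=b_1^\circ\sV^*$ and $b_2=b_2^\circ-\bar\lambda'b_1^\circ\sP$. Using $-\omega'\bar\lambda'=\lambda'$, we find
\begin{equation}\label{eq:bb}
b_1^*b_1=\alpha I,\qquad b_1^*b_2=\alpha\lambda'\sP,\qquad b_2^*b_2=\alpha(I+|\lambda'|^2\sP).
\end{equation}
Let $\ba$ be the row $(a_1,a_2)$ and $\bb$ the column with entries $b_1,b_2$. Then $\ba^*\ba=I$ and $\ba\ba^*=I-\sP$. For every $2\times2$ matrix $C$,
\[
\bb^*C\bb=\alpha\big(\tr C\cdot I+\tr(CB')\,\sP\big),\qquad B'=\begin{pmatrix}0&\bar\lambda'\\ \lambda'&|\lambda'|^2\end{pmatrix}.
\]
As $\sM=(\ba+\bb^*)D(\ba^*+\bb)$, identity \eqref{eq:square} with $C=C(g)$ and $W=\ba^*-C\bb$ gives
\begin{equation}\label{eq:factor}
g\big(\zeta(g)-\sM\big)=\big(1-\alpha\tr(CB')\big)\sP+W^*(I-gD)W .
\end{equation}

\emph{Part 1.} Taking $g=g_0$ shows that $\sM\preceq e(\omega)+c\sP$. So the spectral projector of $(e(\omega),\infty)$ has rank at most one.

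Now let $x>e(\omega)$ and $g=G(x)$, so that $\alpha\tr C^2<1$. The equation $Wy=0$ is equivalent to $(I-\sP)y=\ba C\bb y$. The operator $\ba C\bb$ lengthens words by two, and it multiplies squared norms by $\alpha\tr C^2$ on $\Omega^\perp$. Hence $\ker W$ is spanned by the convergent series $v_g=\sum_{j\ge0}(\ba C\bb)^j\Omega$, and $\langle\Omega,v_g\rangle=1$. By \eqref{eq:factor},
\begin{equation}\label{eq:vg}
g(x-\sM)v_g=\big(1-\alpha\tr(CB')\big)\Omega .
\end{equation}
Suppose that $\sM v=xv$ with $\|v\|=1$. Pairing \eqref{eq:vg} with $v$ gives $(1-\alpha\tr(CB'))\langle\Omega,v\rangle=0$. Then \eqref{eq:factor} gives $Wv=0$. So $v$ is a multiple of $v_g$, $\langle\Omega,v\rangle\neq0$, and $\alpha\tr(CB')=1$. Also
\[
(\ba^*+\bb)v=(C+I)\bb v=(I-gD)^{-1}\bb v .
\]
Thus the two vectors in \eqref{eq:observable} are $b_1v$ and $b_2v$, and \eqref{eq:observable} follows from \eqref{eq:bb}.

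\emph{Part 2.} Write $B$ for $B'$ when $\omega'=\omega$. Then $D=I-(I+B)^{-1}$, $\tr B=A$ and $B^2=AB+AI$. Therefore
\[
C\big(I+(1-g)B\big)=gB,\qquad C=\frac{g\,(B-(1-g)AI)}{1+g(1-g)A}.
\]
The trace of the first identity and the formula in the second give
\begin{equation}\label{eq:roots}
\zeta(g)-x_\omega=\frac{1-g}{g}\big(1-\alpha\tr(CB)\big),\qquad \tr(CB)=\frac{gA(2+gA)}{1+g(1-g)A}.
\end{equation}
In particular $x_\omega=\zeta(1)\ge e(\omega)$. By part 1, $x_\omega$ is the only possible eigenvalue above $e(\omega)$. For $x>x_\omega$, \eqref{eq:vg} and \eqref{eq:roots} give
\[
\langle\Omega,(x-\sM)^{-1}\Omega\rangle=\frac{1-G(x)}{x-x_\omega}.
\]
Letting $x\downarrow x_\omega$, the mass at $x_\omega$ is $1-g_*$, where $g_*$ is the smallest positive root of $\zeta(g)=x_\omega$. By \eqref{eq:roots}, $g_*$ is the minimum of $1$ and the positive root of
\begin{equation}\label{eq:quad}
A(1+\alpha A)g^2+(2\alpha-1)Ag-1=0 .
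\end{equation}
Solving this equation gives $1-g_*=q(\omega)$, and evaluating its left side at $g=1$ gives \eqref{eq:threshold}. If $q(\omega)>0$, then $\zeta$ takes the value $x_\omega$ twice, so $x_\omega>e(\omega)$. If $q(\omega)=0$, there is no eigenvalue above $e(\omega)$, because by part 1 it would carry positive mass.
\end{proof}

\subsection{From Matrices to Operators}

For an expression $F$, we also write $F$ for its value on the data, and $\tilde F$ for its value on $\tilde R_1,\tilde R_2$.

\begin{lemma}\label{lem:transfer}
Let $V$ be diffuse and let $F$ be an expression. Then $F-\tilde F$ is negligible, and so is
\[
U^*FU-\diag\big(\langle\Omega,\pi_{\omega_k}(F)\Omega\rangle\big)_{k\le m}.
\]
If $F=\sum_jF_jf_j(V)F_j'$ with expressions $F_j,F_j'$ and with $f_j(1)=0$, then
\begin{equation}\label{eq:frob}
\|F\|_F^2=\sum_{k=1}^m\|\pi_{\omega_k}(F)\|_F^2+o_P(m).
\end{equation}
The last two statements also hold with $\tilde F$ in place of the matrix $F$.
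\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:lin}. So it suffices to treat $\tilde F$.

\emph{Step 1: products without $V$.} Let $\Gamma=S^\circ_{i_1j_1}\cdots S^\circ_{i_tj_t}$, and let $\gamma=\langle\Omega,r^\circ_{i_1}(r^\circ_{j_1})^*\cdots r^\circ_{i_t}(r^\circ_{j_t})^*\Omega\rangle$. We claim that
\begin{equation}\label{eq:iso}
\E\|U^*\Gamma U-\gamma I\|_F^2=o(m).
\end{equation}
An entry of $\E\Gamma$ is $n^{-t}$ times a sum over walks of length $2t$ in the bipartite graph of rows and columns. A walk contributes only if it traverses each of its edges at least twice.

For a diagonal entry, the leading walks go around a tree and traverse each edge exactly twice. By \eqref{eq:w}, the two traversals must carry the same index in $\{1,2\}$, and each column vertex contributes a factor $\alpha$. The same sum arises on expanding $\gamma$ into creation and annihilation steps. So $\E\Gamma_{ii}\to\gamma$.

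For an off-diagonal entry, a contributing walk visits at most $t$ vertices. This is clear if its graph has a cycle, since there are at most $t$ edges. If the graph is a tree, the path between the two endpoints has at least two edges, each traversed at least three times, so there are at most $t-1$ edges. Two of the vertices are fixed, so the entry is $O(n^{-2})$. Hence $\|\E\Gamma-\gamma I\|\to0$.

Next, let $u,u'$ be unit vectors, and let $\Gamma^{(j)}$ be $\Gamma$ with column $j$ of $R_1^\circ$ and $R_2^\circ$ set to zero. Then $u^*(\Gamma-\Gamma^{(j)})u'$ is a sum of boundedly many terms $(u^*\Gamma_1y)\,\theta\,(y'^T\Gamma_2u')$. Here $y,y'$ are among the two removed columns, the products $\Gamma_1,\Gamma_2$ are independent of them, and the scalar $\theta$ has bounded moments. Conditionally on the other columns, each outer factor is a sum of independent centered subgaussian variables. So every fixed $L^k$ norm of an outer factor is $O(n^{-1/2})$. H\"older's inequality and the Efron--Stein inequality give
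\[
\operatorname{Var}(u^*\Gamma u')\le\sum_{j=1}^p\E|u^*(\Gamma-\Gamma^{(j)})u'|^2=O(1/n).
\]
The left side of \eqref{eq:iso} is therefore $o(m)+O(m^2/n)=o(m)$.

\emph{Step 2: general expressions.} Suppose that $F$ is a polynomial. By \eqref{eq:ideal}, $\tilde F$ is a polynomial in the $S_{ij}^\circ$ and in matrices
\[
f(V)=f(1)I+U\diag(f(\omega_k)-f(1))U^* .
\]
So $U^*\tilde FU$ is a finite sum of products of bounded diagonal matrices and factors $U^*\Gamma U$. By \eqref{eq:iso}, replacing each such factor by $\gamma I$ has a negligible effect. The $k$th entry of the resulting diagonal matrix is $\langle\Omega,\pi_{\omega_k}(F)\Omega\rangle$, by the same expansion with $\Omega$ in place of $U$. A general expression is approximated in operator norm by polynomials, uniformly over arguments of bounded norm. This proves the second claim.

Finally, $\|F\|_F^2=\sum_j\tr\big(U^*F_j'F^*F_jU\diag(f_j(\omega_k))\big)$. Applying the second claim to $F_j'F^*F_j$ gives \eqref{eq:frob}.
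\end{proof}

The next lemma rests on the following theorem of Brailovskaya and van Handel \cite[Section 2.3.2]{bvh}, which builds on \cite{bbvh}. Let $\mathcal{X}$ be a deterministic self-adjoint $d\times d$ matrix plus a sum of independent centered self-adjoint matrices, each of norm at most $r$. Put $\sigma=\|\E(\mathcal{X}-\E\mathcal{X})^2\|^{1/2}$, and let $\nu^2$ be the norm of the covariance matrix of the entries. Write the Gaussian matrix with the same mean and covariance in terms of independent standard Gaussians, and replace these by free semicircular variables to obtain $\mathcal{X}_{\rm free}$. Then with probability at least $1-2de^{-t}$, every eigenvalue of $\mathcal{X}$ is within
\begin{equation}\label{eq:bvh}
c\big(\nu^{1/2}\sigma^{1/2}(\log d)^{3/4}+\nu t^{1/2}+r^{1/3}\sigma^{2/3}t^{2/3}+rt\big)
\end{equation}
of the spectrum of $\mathcal{X}_{\rm free}$, where $c$ is universal.

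\begin{lemma}\label{lem:edge}
For fixed $\omega\ne1$, the largest eigenvalue of $M^\circ(\omega)$ is at most $e(\omega)+o_P(1)$.
\end{lemma}

\begin{proof}
Let $R=[R_1^\circ,R_2^\circ]$, and consider
\[
\mathcal{X}(x)=\begin{pmatrix}xI&R\\ R^T&D^{-1}\otimes I_p\end{pmatrix}.
\]
By the Schur complement formula, $\mathcal{X}(x)$ is invertible if and only if $x-M^\circ(\omega)$ is. We may condition on $\max|Z_{ij}|\le\log n$, an event of probability $1-o(1)$. We then restore mean zero and identity covariance to the pairs $(Z_{ij},w(Z_{ij}))$ by an affine map. By subgaussianity, this changes $R$ by $o(1)$ in norm. Take one summand for each position $(i,j)$. Then $r=O(n^{-1/2}\log n)$, $\nu=O(n^{-1/2})$ and $\sigma=O(1)$. With $t=2\log n$, the quantity \eqref{eq:bvh} tends to zero.

The entries of $R$ are uncorrelated with variance $1/n$. So $R_{\rm free}=\ba+\bb^*$, where $\ba=n^{-1/2}(\ell_{ik})_{i,k}$ and $\bb^*=n^{-1/2}(\ell_{ik}^*)_{i,k}$. Here the $\ell_{ik}$ are creation operators, which are isometries with mutually orthogonal ranges. Thus $\ba^*\ba=I$, so $\ba\ba^*\preceq I$, and $\bb^*(C\otimes I_p)\bb=(p/n)\tr C\cdot I$. Identity \eqref{eq:square} with $g=g_0$ gives
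\[
R_{\rm free}(D\otimes I_p)R_{\rm free}^*\preceq e(\omega)+o(1).
\]
Fix $\epsilon>0$, and fix $x_1$ that bounds $\|M^\circ(\omega)\|$ with probability $1-o(1)$. For $x\in[e(\omega)+\epsilon,x_1]$, the inverse of $\mathcal{X}_{\rm free}(x)$ has norm bounded uniformly in $x$ and in large $n$. Apply the theorem on a sufficiently fine finite net of this interval. Since $\mathcal{X}(x)$ is $1$-Lipschitz in $x$, it is invertible on the whole interval with probability $1-o(1)$.
\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
Fix $\delta$ and $\eta$, and fix a grid point $s$ with its $\omega$. Regard $N=h(M(\omega))$ and $N'=(Gh)(M(\omega))$ as expressions, without the restriction to $m$ eigenpairs. Then $E$ and $T_s$ are expressions too. We write $T_s^{\rm alg}$ for the matrix that the algorithm actually computes.

\emph{Step 1: $T_s$ in the limit.} Let $\omega'\ne1$ have parameter $s'$, and suppose that $\pi_{\omega'}(M(\omega))$ has an eigenvalue $x>e(\omega)$ with unit eigenvector $v$. Lemma~\ref{lem:fock} gives $\pi_{\omega'}(N)=h(x)vv^*$, and \eqref{eq:observable} gives
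\[
\pi_{\omega'}(E)=(1-\omega')\,h(x)^2|\langle\Omega,v\rangle|^2\,vv^*=(1-\omega')\,\pi_{\omega'}(N)\sP\pi_{\omega'}(N).
\]
Hence $\pi_{\omega'}(E_1)=\frac{2}{1+s'^2}\pi_{\omega'}(N)\sP\pi_{\omega'}(N)$ is positive semidefinite, and $\pi_{\omega'}(E_2)=s'\pi_{\omega'}(E_1)$. The second difference in step 7 of the algorithm therefore produces the hat function $\chi_s(s')=(1-|s'-s|/\eta)_+$. Define
\[
f_s(\omega')=\frac{2\chi_s(s')}{1+s'^2},\qquad f_s(1)=0 .
\]
We have shown that
\begin{equation}\label{eq:Ts}
\pi_{\omega'}(T_s)=\pi_{\omega'}\big(Nf_s(V)N\big).
\end{equation}
If there is no eigenvalue above $e(\omega)$, both sides vanish. This includes $\omega'=1$, by \eqref{eq:factor} with $B'=0$. So \eqref{eq:Ts} holds for every $\omega'\in\TT$.

\emph{Step 2: $T_s$ at finite $n$.} Let $\mathcal{L}$ be the span of the eigenvectors of $\tilde M(\omega)$ with eigenvalue at least $e(\omega)+\delta/2$. By \eqref{eq:K}, every unit vector $y$ satisfies
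\[
y^*\tilde M(\omega)y\le y^*M^\circ(\omega)y+8\|K^\circ\|\,\|Py\| .
\]
So Lemma~\ref{lem:edge} shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:dom}
\|Py\|\ge c\|y\|\qquad\text{for all }y\in\mathcal{L}.
\end{equation}
In particular $\dim\mathcal{L}\le m$. Since $M(\omega)-\tilde M(\omega)$ is negligible, Weyl's inequalities show that $M(\omega)$ has at most $m+o_P(m)$ eigenvalues above $e(\omega)+\delta$. Keeping only $m$ eigenpairs therefore changes $N$ and $N'$ negligibly. It follows that $T_s^{\rm alg}-\tilde T_s$ is negligible. It is also bounded and has rank at most $2m$ with probability $1-o(1)$, so its squared Frobenius norm is $o_P(m)$.

Let $F=T_s-Nf_s(V)N$. The columns of $\tilde F$ lie in $\mathcal{L}$. By \eqref{eq:dom}, Lemma~\ref{lem:transfer} and \eqref{eq:Ts},
\[
c^2\|\tilde F\|_F^2\le\|P\tilde F\|_F^2=\tr(U^*\tilde F\tilde F^*U)=o_P(m).
\]

\emph{Step 3: the error.} Write $N_s$ for $N$ at the grid point $s$, and put
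\[
\mathcal{T}=-\sum_s(1-is)N_sf_s(V)N_s .
\]
The number of grid points is fixed. Taking the real part cannot increase the distance to the real matrix $\Delta$. Hence Step 2 and \eqref{eq:frob} give
\begin{equation}\label{eq:risk}
\|\hat V-V\|_F^2\le\sum_{k=1}^m\|\pi_{\omega_k}(\mathcal{T}-\Delta)\|_F^2+o_P(m).
\end{equation}
Each $T_s^{\rm alg}$ has rank at most $m$, and by step 3 of Algorithm~\ref{alg:pre} its norm is at most a deterministic constant. So $\|\hat V-V\|_F^2\le cm$ always, and \eqref{eq:risk} holds in expectation.

It remains to bound the summands uniformly in $\omega'=\omega_k$. Keep $\delta$ fixed and let $\eta\to0$. The operator $\pi_{\omega'}(N_s)$ is jointly norm-continuous in $(s,\omega')$. At most two grid points have $\chi_s(s')>0$, and they are within $\eta$ of $s'$. Their weights sum to one when $|s'|\le s_*-1$. When $|s'|>s_*-1$, we have $q(\omega')=0$, and so $\pi_{\omega'}(N_{s'})=0$ by Lemma~\ref{lem:fock}. Therefore, uniformly in $\omega'$ and in Frobenius norm,
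\[
\pi_{\omega'}(\mathcal{T})\to(\omega'-1)\,\pi_{\omega'}(N_{s'})\sP\pi_{\omega'}(N_{s'}),
\]
where the right side is read as zero for $\omega'=1$.

Write $q=q(\omega')$, and let $\hbar$ be the value at $x_{\omega'}$ of the ramp belonging to $\omega'$. By Lemma~\ref{lem:fock}, the limit is zero if $q=0$. Otherwise it equals $(\omega'-1)\hbar^2q\,vv^*$ with $|\langle\Omega,v\rangle|^2=q$. In both cases
\[
\|\pi_{\omega'}(\mathcal{T}-\Delta)\|_F^2\to|1-\omega'|^2\big(1-q^2+q^2(1-\hbar^2)^2\big).
\]
On the compact set $\{q^2\ge\varepsilon/8\}$, the gap $x_{\omega'}-e(\omega')$ is continuous and positive. So for small $\delta$ we have $\hbar=1$ on this set, and then $|1-\omega'|^2q^2(1-\hbar^2)^2\le\varepsilon/2$ everywhere. Choosing $\eta$ small after $\delta$ completes the proof.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
We can write $V=I+O(\Theta-I)O^T$, where $\Theta$ is a fixed orthogonal $m\times m$ matrix and $O$ is a uniformly random real $n\times m$ matrix with orthonormal columns. Take $P=OO^T$. Since $|1-V_{ii}|\le2P_{ii}$ and $P_{ii}$ has a beta distribution,
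\begin{equation}\label{eq:haar}
\E\sum_i(1-V_{ii})^2\le\frac{4m(m+2)}{n+2}=o(m).
\end{equation}
Theorem~\ref{thm:upper} and Lemmas~\ref{lem:lin} and~\ref{lem:transfer} hold for every diffuse sequence. So they hold uniformly over $\{V:\sum_i(1-V_{ii})^2\le\epsilon_nm\}$ for any $\epsilon_n\to0$. By conditioning on $V$, they apply here. For Theorem~\ref{thm:upper} we also use that the error is always at most $cm$.

Let $\hat\Delta=\E[\Delta\mid Y]$, so that $\|\hat\Delta\|\le2$ and $\|\hat\Delta\|_F\le2\sqrt m$. The minimum mean squared error is $\|\Delta\|_F^2-\E\|\hat\Delta\|_F^2$. We must therefore show that
\begin{equation}\label{eq:goal}
\E\|\hat\Delta\|_F^2\le\sum_k|1-\omega_k|^2q(\omega_k)^2+o(m).
\end{equation}

\emph{Step 1: the gradient of the likelihood.} Given $Y$, the matrix $O$ has density proportional to $e^{L(O)}$ with respect to the uniform measure, where $L(O)=\sum_{ij}\log\rho((V^TY)_{ij}-\mu)$. At the true $O$, with $\Psi=\psi(Z)$, the Euclidean gradient is
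\[
\nabla L=-\big(\Psi Y^T\Delta+Y\Psi^T\Delta^T\big)O .
\]
Suppose that $\mu=0$. Substitute $Y=VZ$ and $\Psi=JZ-(JZ-\Psi)$. The terms coming from the first $JZ$ add up to $-J\Delta ZZ^T\Delta^TO$, which $P^\perp$ annihilates. By \eqref{eq:K}, what remains is
\begin{equation}\label{eq:score}
\tfrac1nP^\perp\nabla L=P^\perp\big(\tilde K\Delta+\tilde K^T\Delta^T\big)O .
\end{equation}
If $\mu\ne0$, then $Y=VZ+\mu V\one\one^T$, and $\nabla L$ has the extra term
\[
-\mu\big((\Psi\one)(V\one)^T\Delta+(V\one)(\Psi\one)^T\Delta^T\big)O .
\]
We have $\E\|\Psi\one\|^2=npJ$, $\E\|P\Psi\one\|^2=mpJ$, $\E\|P\one\|^2=m$ and $\|V\one\|^2=n$. So this term has expected nuclear norm $O(n\sqrt m)$. As $m\to\infty$, \eqref{eq:score} holds up to an error of expected nuclear norm $o(m)$.

\emph{Step 2: integration by parts.} Partition $\TT\setminus\{1\}$ into finitely many arcs of length at most $\eta$, and choose a point $\omega^{(a)}$ in arc $a$. Let $P_a$ be the spectral projector of $V$ for that arc, and let $m_a$ be its rank. Then $P_a=O\Pi_aO^T$ for a fixed Hermitian projector $\Pi_a$. Put $M_a=M(\omega^{(a)})$ and $x_a=1+\alpha A(\omega^{(a)})$.

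Under the uniform measure, given the other columns, column $o_k$ of $O$ is uniform on a sphere of dimension $n-m$. The tangent space of that sphere is the range of $P^\perp$. For a smooth field $b$ with Jacobian $\partial_kb$ in $o_k$, the divergence theorem gives
\[
\E\big[(\nabla_kL)^TP^\perp b+\tr(P^\perp\partial_kb)-(n-m)\,o_k^Tb\ \big|\ Y\big]=0 .
\]
Let $B$ be a bounded complex matrix function of $Y$. Take $b$ to be column $k$ of $BO\Pi_a$, so that $\partial_kb=(\Pi_a)_{kk}B$, and sum over $k$:
\begin{equation}\label{eq:ibp}
\E\big[\tr\big(\Pi_a(\nabla L)^TP^\perp BO\big)+m_a\tr(P^\perp B)-(n-m)\tr(P_aB)\big]=0 .
\end{equation}

Assume that $\|B\|\le2$ and $\|B\|_F\le2\sqrt m$, and divide \eqref{eq:ibp} by $n$. The middle term is $O(m\sqrt{m/n})=o(m)$, and the last is $-\tr(P_aB)+o(m)$. For the first term, use \eqref{eq:score} together with
\[
O\Pi_a=P_aO,\qquad\|\Delta P_a-(\omega^{(a)}-1)P_a\|\le\eta,\qquad\|\Delta^TP_a-(\bar\omega^{(a)}-1)P_a\|\le\eta .
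\]
Its expectation is then $\E\tr(P_a\tilde M_aP^\perp B)+O(\eta m_a)+o(m)$. By Lemma~\ref{lem:lin}, we may replace $\tilde M_a$ by $M_a$.

From \eqref{eq:M} and \eqref{eq:bb}, $\langle\Omega,\pi_{\omega'}(M(\omega))\Omega\rangle=\alpha(2\operatorname{Re}\bar\lambda\lambda'-|\lambda|^2)$. So by Lemma~\ref{lem:transfer}, $P_aM_aP$ equals $(x_a-1)P_a$ up to nuclear norm $O(\eta m_a)+o_P(m)$. The $o_P(m)$ errors here are also $o(m)$ in expectation, since the matrices have rank at most $m$ and norms bounded in $L^2$. Altogether, uniformly over such $B$,
\begin{equation}\label{eq:ward}
\big|\E\tr\big(P_a(x_a-M_a)B\big)\big|\le c\,\eta m_a+o(m),
\end{equation}
where $c$ does not depend on $\eta$.

\emph{Step 3: localizing the posterior mean.} Let $k_\delta(t)=\min\{1,(2-|t|/\delta)_+\}$ and $N_a=k_\delta(x_a-M_a)$. Then $I-N_a=(x_a-M_a)B_a$, where $B_a$ is a function of $Y$ with $\|B_a\|\le1/\delta$. Write
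\[
P_a-N_aP_aN_a=P_a(I-N_a)+(I-N_a)P_aN_a .
\]
Apply \eqref{eq:ward} with $B=\delta B_a\hat\Delta^T$ to the first term. Apply it with $B=\delta B_a\hat\Delta N_a$ to the second, after taking the complex conjugate of the trace. This gives
\[
\big|\E\tr\big((P_a-N_aP_aN_a)\hat\Delta^T\big)\big|\le c\,\eta m_a/\delta+o(m).
\]
Put $\mathcal{T}=\sum_a(\omega^{(a)}-1)N_aP_aN_a$. Since $\|\Delta-\sum_a(\omega^{(a)}-1)P_a\|_*\le\eta m$,
\[
\E\|\hat\Delta\|_F^2=\E\tr(\Delta\hat\Delta^T)\le\big(\E\|\mathcal{T}\|_F^2\big)^{1/2}\big(\E\|\hat\Delta\|_F^2\big)^{1/2}+c\,\eta m/\delta+o(m).
\]
Consequently
\begin{equation}\label{eq:cs}
\E\|\hat\Delta\|_F^2\le\E\|\mathcal{T}\|_F^2+2c\,\eta m/\delta+o(m).
\end{equation}
Let $a(k)$ be the arc containing $\omega_k$. By \eqref{eq:frob} and bounded convergence,
\[
\E\|\mathcal{T}\|_F^2=\sum_{k:\,\omega_k\ne1}|1-\omega^{(a(k))}|^2\,\|\pi_{\omega_k}(N_{a(k)})\Omega\|^4+o(m).
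\]
Let $\eta\to0$ with $\delta$ fixed. By norm continuity, the $k$th term tends, uniformly in $\omega_k$, to $|1-\omega_k|^2q_\delta(\omega_k)^2$, where
\[
q_\delta(\omega)=\big\|k_\delta\big(x_\omega-\pi_\omega(M(\omega))\big)\Omega\big\|^2 .
\]
As $\delta\downarrow0$, the continuous functions $q_\delta$ decrease to the mass at $x_\omega$ of the spectral measure. This mass is $q(\omega)$, by Lemma~\ref{lem:fock} for $\omega\ne1$ and because $M(1)=0$ for $\omega=1$. Since $q$ is continuous, the convergence is uniform by Dini's theorem. Letting $n\to\infty$, then $\eta\to0$, then $\delta\to0$ in \eqref{eq:cs} proves \eqref{eq:goal}.
\end{proof}

\subsection{Proofs of Corollaries 1 and 2}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The maximum of $A(A+2)$ on $\TT$ is attained at $\omega=-1$ and equals $1/\alpha_c$. So $q\equiv0$ when $\alpha\le\alpha_c$, and Theorem~\ref{thm:lower} gives the first claim.

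For the second, suppose that $q(\omega)=0$. Then $A\le1/(2\alpha)$, so $|1-\omega|^2\le1/(2\alpha\kappa^2)$. Otherwise put $g=1-q(\omega)$ and $y=gA$. By \eqref{eq:quad},
\[
2\alpha y\le1+y-\alpha y^2\le1+\frac1{4\alpha}.
\]
The bound follows from $|1-\omega|^2(1-q^2)\le2y/\kappa^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
The law of $V$ is invariant under orthogonal conjugation. So, given its spectrum, $V$ is distributed as in Theorem~\ref{thm:lower}. That theorem holds for every sequence $V_0$, hence uniformly in $V_0$. Revealing the spectrum can only help an estimator, and Algorithm~\ref{alg:main} does not use it. The minimum mean squared error is therefore $\E\mathcal{R}(V)+o(m)$, and the algorithm attains it up to $\varepsilon m$.

Since $\E V=(1-2/n)^mI$ and $\tr V=n-m+\sum_k\omega_k$,
\[
\E\sum_{k=1}^m|1+\omega_k|^2=4m-2n\big(1-(1-2/n)^m\big)\le\frac{4m(m-1)}{n}=o(m).
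\]
By continuity of $q$, we get $\E\mathcal{R}(V)=4m(1-q(-1)^2)+o(m)$. The threshold follows from \eqref{eq:threshold}.
\end{proof}

\end{document}
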